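# Mean curvature flow solitons above a degenerate slice: rigidity and its critical dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study properly immersed mean curvature flow solitons in a warped product $I\times_f\mathbb R^n$. We assume that the soliton function has a zero of order $p$ at some slice and is negative on an interval above it. If $(n-2)p\le n$, the slice is the only such soliton in the corresponding region. If $(n-2)p<n+2$, it is the only one in a thin slab above the slice, where the admissible width depends on a bound for the volume density at infinity. Neither inequality can be relaxed, and for $(n-2)p>n+2$ every slab based on the slice contains nonconstant entire soliton graphs. For a double zero, the two critical dimensions are therefore $4$ and $5$.

**Keywords:** Warped products, mean curvature flow solitons, half-space theorems, Moser–Bernstein type results, Lane–Emden equation.

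**2020 Mathematics Subject Classification:** 53E10, 53C42, 35B53.

## 1. Introduction

A hypersurface $\Sigma^n$ of a warped product $I\times_fM^n$ is a *mean curvature flow soliton* with constant $c$ when its mean curvature vector is the normal part of $cf(t)\partial_t$. This notion is due to Alías, de Lira and Rigoli [1] and was developed by Colombo, Mari and Rigoli [6]. It includes self-shrinkers, translators and minimal hypersurfaces. The slices $\{t\}\times M$ that are solitons correspond to the zeros of the *soliton function* $\zeta_c=nf'+cf^2$.

Batista, de Lima and Gomes [3] proved that a complete soliton in a slab where $\zeta_c$ does not change sign is a slice, provided that its height has integrable gradient. Their other rigidity and Moser–Bernstein type theorems use a parabolic fiber or a restriction on the gradient. They also ask what happens outside slabs [3, Remark 5.5]. Parabolicity likewise underlies the half-space theorems of Hoffman and Meeks [8], Mazet [10], and Rosenberg, Schulze and Spruck [15].

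Our aim is to find how far rigidity persists, for properly immersed solitons, without integrability, gradient or parabolicity assumptions. Take $M=\mathbb R^n$, and let $\zeta_c$ vanish to order $p$ at $t_*$ and be negative on an interval to the right of $t_*$. For solitons lying above $t_*$ with heights in that interval, we prove the following.

| Range | For $p=2$ | Result |
|---|---|---|
| $(n-2)p\le n$ | $n\le4$ | Only the slice occurs, even with unbounded height (Theorem 3.1). |
| $n<(n-2)p<n+2$ | $n=5$ | Only the slice occurs in a slab that is thin in terms of a density bound (Theorem 4.1). For some $f$, wider slabs contain other solitons (Theorem 5.1). |
| $(n-2)p=n+2$ | $n=6$ | Other solitons occur in every slab based on the slice, under a sign condition on one Taylor coefficient (Theorem 5.2). |
| $(n-2)p>n+2$ | $n\ge7$ | Other solitons occur in every such slab, for every $f$ (Theorem 5.2). |

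A double zero is the least degenerate case of the hypothesis in [3, Section 5] that $\zeta_c$ keeps its sign on all of $I$. It occurs in the planar anti-de Sitter–Schwarzschild space, where we show that the Moser–Bernstein theorem for thin slabs holds exactly when $n\le5$.

The two thresholds are the Serrin and Sobolev exponents of $-\Delta U=U^p$. The first row adapts the barrier method for supersolutions, as in Armstrong and Sirakov [2]. The last two rows use a radial Pohozaev function, as in Ni and Serrin [12].

The main result is the second row, where positive supersolutions exist and the barrier argument fails. For a single graph, rescaling leads to the Liouville theorem of Gidas and Spruck [7]. An immersed soliton, however, may have several sheets joined by many necks, and the limiting sheets need not solve the Lane–Emden equation. We show that the area excess of such a limit is at most half of its tilt excess (Proposition 4.1), so that the necks enter the Pohozaev identity with a favorable sign. We then choose good boundaries, in the spirit of Quittner and Souplet [14]. For $n\ge5$ their choice of spheres needs $p<(n-1)/(n-3)$, which just excludes $(n,p)=(5,2)$, so we use boundaries that are not spheres. A different approach for semilinear systems is given by Quittner [13].

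## 2. Preliminaries

### 2.1. Solitons in a warped product

Let $M^n$, $n\ge2$, be complete and connected, let $I$ be an open interval, and let $f>0$ be smooth on $I$. The metric of $I\times_fM$ is $dt^2+f^2g_M$. Hypersurfaces $\psi:\Sigma^n\to I\times_fM$ are connected, two-sided and without boundary. We write $N$ for the unit normal, $H=-\operatorname{div}_\Sigma N$, $h=t\circ\psi$ and $\Theta=\langle N,\partial_t\rangle$. For a fixed $c\in\mathbb R$, the soliton equation is
$$H=cf(h)\Theta .$$

Our standing hypothesis is that, for some $t_*\in I$ and some integer $p\ge1$,
$$\zeta_c(t_*)=\dots=\zeta_c^{(p-1)}(t_*)=0,\qquad \zeta_c^{(p)}(t_*)<0. \tag{2.1}$$
Reversing the signs of $t$ and $c$ replaces $\zeta_c(t)$ by $-\zeta_c(-t)$. Hence the sign in (2.1) is no restriction for even $p$.

When $M=\mathbb R^n$, the *density at infinity* of $\Sigma$ is
$$\theta(\Sigma)=\limsup_{R\to\infty}R^{-n}\operatorname{vol}\psi^{-1}(I\times B_R).$$

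### 2.2. Reduction to a Riemannian product

Put
$$y=\int_{t_*}^t\frac{ds}{f(s)},\qquad F(y)=-\zeta_c(t),\qquad G(y)=\int_0^yF .$$
By (2.1), there are $a>0$ and $\beta\in\mathbb R$ with
$$F(y)=ay^p\big(1+\beta y+O(y^2)\big). \tag{2.2}$$
The ambient metric equals $f^2(g_M+dy^2)$. In the product metric $g_M+dy^2$, the mean curvature of $\Sigma$ is $fH+nf'\Theta$. *All computations below use the product metric*, in which the soliton equation reads
$$H=-F(y)\Theta. \tag{2.3}$$

Write $\psi=(x,y)$, $T=\nabla y$ and $N=(N_0,\Theta)$, so that $|T|^2=|N_0|^2=1-\Theta^2$. The operator $L=\Delta_\Sigma-F\langle T,\nabla\cdot\rangle$ is symmetric for $d\mu=e^{-G}d\Sigma$. Denoting derivatives on the fiber by $D$ and $\Delta$, we obtain from (2.3)
$$\Delta_\Sigma y=-F\Theta^2,\qquad Ly=-F,\qquad L\eta=\Delta\eta-D^2\eta(N_0,N_0)\quad\text{for }\eta=\eta(x). \tag{2.4}$$

Suppose that $M=\mathbb R^n$ and that $\Sigma$ is properly immersed and lies in a slab. Then $x:\Sigma\to\mathbb R^n$ is proper. Since $Lx_i=0$ and $Ly=-F$, integration by parts gives
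$$\int\operatorname{div}X\,d\mu=\int\langle D_{N_0}X,N_0\rangle\,d\mu,\qquad \int\langle\nabla\phi,T\rangle\,d\mu=\int F\phi\,d\mu \tag{2.5}$$
for all $X\in C^1_c(\mathbb R^n,\mathbb R^n)$ and $\phi\in C^1_c(\Sigma)$.

### 2.3. Two examples

**Example 2.1.** In the pseudo-hyperbolic space $\mathbb R\times_{e^t}M$ with $c<0$, we have $\zeta_c=e^t(n+ce^t)$. It has a simple zero at $t_*=\log(-n/c)$ and is negative above $t_*$.

**Example 2.2.** The planar anti-de Sitter–Schwarzschild space, with mass normalized to $1/(n+3)$, has the metric
$$\frac{dr^2}{V(r)}+r^2|dx|^2,\qquad V(r)=r^2-\frac{2}{n+3}r^{1-n},$$
on the region $V>0$. Here $f=r$ and $f'=\sqrt V$. Since $f'^2-ff''=-\frac{n+1}{n+3}r^{1-n}<0$, it satisfies the convergence condition (3.14) of [3].

Take $c=-n\sqrt{(n+1)/(n+3)}$ and $P(s)=s^2-\frac2{n+3}s^{n+3}$. Then
$$\zeta_c=nr^2\big(\sqrt{P(1/r)}-\sqrt{P(1)}\big).$$
This function is negative except for a double zero at $r=1$. With $1/r=1-\xi$, there are positive constants $C_1,C_2$ such that
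$$F=C_1\xi^2\Big(1+\frac{4-n}3\xi+O(\xi^2)\Big),\qquad y=C_2\Big(\xi-\frac{\xi^2}2+O(\xi^3)\Big).$$
Hence $\beta=(7-n)/(3C_2)$, which is positive for $n=6$.

## 3. A half-space theorem

### 3.1. Auxiliary results

In this section $M$ has nonnegative Ricci curvature, and $r$ is the distance in $M$ from a fixed point. Set
$$\mathcal Qv=\frac{v''}{1+v'^2}+\frac{n-1}{r}v'.$$

**Lemma 3.1.** *Let $v$ be smooth and nonincreasing, and a smooth function of $r^2$ if it is used at $r=0$. If $y-v(r)$ has a local minimum at a point $P$ of a soliton, then $\mathcal Qv\le-F(y)$ at $P$.*

*Proof.* Suppose first that $v(r)$ is smooth near $x(P)$. Then $\Sigma$ touches a vertical translate of its graph from above. Comparing mean curvatures gives $-F\ge v''/(1+v'^2)+v'\Delta r$, with the usual interpretation at $r=0$. The conclusion follows from $v'\le0$ and $\Delta r\le(n-1)/r$. At a cut point, replace $r$ by Calabi's upper barriers. The local minimum persists because $v$ is nonincreasing. □

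**Lemma 3.2.** *If a soliton is properly immersed and $\inf h\in I$, then $\zeta_c(\inf h)\ge0$.*

*Proof.* For small $\delta>0$, the function $y+\delta r^2$ attains its minimum at some $P_\delta$, and $y(P_\delta)\to\inf y$ as $\delta\to0$. Lemma 3.1 gives $F(y(P_\delta))\le2n\delta$. □

### 3.2. Rigidity via radial barriers

**Theorem 3.1.** *Assume $\operatorname{Ric}_M\ge0$, (2.1) and $(n-2)p\le n$. Let $J\subset I$ be an interval that contains its left endpoint and on which $\zeta_c<0$ except at $t_*$. Then every properly immersed soliton contained in $J\times M$ has image $\{t_*\}\times M$.*

*Proof.* Lemma 3.2 gives $\inf y=0$. Since $Ly\le0$, either $y\equiv0$ or $y>0$. Suppose that $y>0$. By properness, $y$ has a positive lower bound over each bounded subset of $M$. Fix $b>0$ with $F(y)\ge ay^p/2$ on $[0,b]$. We claim that
$$R^2\inf_{\{r\le R\}}y^{p-1}\to\infty\qquad\text{as }R\to\infty. \tag{3.1}$$
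This is clear for $p=1$. For $p>1$, put $\alpha=2/(p-1)$, so that $\alpha\ge n-2$.

Each barrier $v$ below decreases to zero on $[3,\infty)$. Its coefficient is taken so small that $v(3)<b$ and $y>v(3)$ on $\{r\le3\}$. If $y<v$ somewhere in $\{r\ge3\}$, then $y-v$ attains a negative minimum in $\{r>3\}$, and Lemma 3.1 applies there.

If $\alpha>n-2$, choose $\gamma\in(n-2,\alpha)$. For small $\delta$, the function $v=\delta r^{-\gamma}$ satisfies $\mathcal Qv>0$. Thus $y\ge v$, which proves (3.1).

If $\alpha=n-2$, first take $v=\delta(r^{2-n}+r^{1-n})$. Then
$$\mathcal Qv=(n-1)\delta r^{-n-1}+O(\delta^3r^{2-3n})>0.$$
So $y\ge\delta r^{2-n}$ on $\{r\ge3\}$, and there $F(y)\ge\frac a2\delta^pr^{-n}$ whenever $y\le b$. Next take $v=\delta'r^{2-n}\log r$, for which $\mathcal Qv\ge-C\delta'r^{-n}$. For small $\delta'$, Lemma 3.1 again excludes a negative minimum. Hence $y\ge\delta'r^{2-n}\log r$, and (3.1) follows.

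Now let $\phi_R=(1-r^2/R^2)^2$ and $a_R=\inf_{\{r<R\}}y/\phi_R$. Since $\inf y=0$, we have $a_R\to0$. For large $R$ the infimum is attained at a point with $y\le b$. Direct computation gives
$$-\mathcal Q(a_R\phi_R)\le CR^{-2}a_R\phi_R .$$
At the contact point, Lemma 3.1 yields $ay^p/2\le CR^{-2}y$. This contradicts (3.1). □

In Example 2.1 we obtain a version of [3, Corollaries 4.9 and 4.14] with no slab, integrability, parabolicity or angle condition.

**Corollary 3.1.** *Let $\operatorname{Ric}_M\ge0$ and $c<0$. A properly immersed soliton in $\mathbb R\times_{e^t}M$ with $h\ge\log(-n/c)$ has image $\{\log(-n/c)\}\times M$.*

## 4. Rigidity in thin slabs

From now on $M=\mathbb R^n$. This section is devoted to the following result.

**Theorem 4.1.** *Assume (2.1) and $(n-2)p<n+2$. For every $\Lambda>0$ there is $\delta>0$ such that every properly immersed soliton in $[t_*,t_*+\delta]\times\mathbb R^n$ with $\theta(\Sigma)\le\Lambda$ is the slice $\{t_*\}\times\mathbb R^n$. If $p$ is even, the same holds in $[t_*-\delta,t_*+\delta]\times\mathbb R^n$.*

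### 4.1. Auxiliary results

Write $\Sigma(z,r)=\{P\in\Sigma:|x(P)-z|<r\}$. Fix an even function $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$, $\int\chi=1$ and $\chi>0$ on $\overline B_{1/2}$.

The first lemma shows that the density in Theorem 4.1 is always finite. For the volume growth of confined minimal submanifolds, see Colding and Minicozzi [5].

**Lemma 4.1.** *Let $\Sigma$ be a properly immersed solution of (2.3) in $\mathbb R^n\times[0,b]$, where $F\ge0$ on $[0,b]$. Then $\theta_\mu=\limsup_{R\to\infty}R^{-n}\mu(\Sigma(0,R))$ is finite. For all $z$ and all $r\ge b$,*
$$\mu(\Sigma(z,r))\le C\theta_\mu r^n,\qquad\int_{\Sigma(z,r)}|T|^2d\mu\le C\theta_\mu b^2r^{n-2},$$
*where $C$ depends only on $n$.*

*Proof.* The number $\theta_\mu$ does not depend on the center, so take $z=0$. The second identity in (2.5), with $\phi=(b-y)\eta^2$, gives $\int\eta^2|T|^2d\mu\le4b^2\int|D\eta|^2d\mu$. Therefore
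$$\int_{\Sigma(0,r)}|T|^2d\mu\le Cb^2r^{-2}\mu(\Sigma(0,2r)). \tag{4.1}$$

Let $\varphi(x)=e^{-n|x|^2}-e^{-9n}$, so that $\Delta\varphi>0$ for $|x|\ge1$. Put
$$\Phi=\varphi(x/r)+\|D^2\varphi\|_\infty\,r^{-2}(b-y)^2 .$$
Since $L(b-y)^2\ge2|T|^2$, (2.4) gives $L\Phi\ge r^{-2}(\Delta\varphi)(x/r)$. For $r\ge C_1b$, with $C_1=C_1(n)$, the positive part $\Phi_+$ has compact support. Then
$$0=\int L(\Phi_+^3)\,d\mu\ge3r^{-2}\int\Phi_+^2\,(\Delta\varphi)(x/r)\,d\mu .$$
It follows that $\mu(\Sigma(0,2r))\le C\mu(\Sigma(0,r))$.

Set $q(r)=r^{-n}\int\chi(x/r)\,d\mu$ and use $X=x\chi(x/r)$ in (2.5). By (4.1) and the doubling inequality,
$$|rq'(r)|\le Cb^2r^{-2}q(r)\qquad(r\ge2C_1b).$$
So $q$ has a finite limit and is comparable to it on this range. The limit is comparable to $\theta_\mu$. This proves the first estimate, and (4.1) gives the second. □

We use three standard facts about properly immersed hypersurfaces of $\mathbb R^{n+1}$ with $|H|\le1$.

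- A ball of radius $r\le1$ centered on $\Sigma$ contains volume at least $C^{-1}r^n$ [16, §17].
- If $w\ge0$ and $\Delta_\Sigma w\ge-2w$, then $w(P)$ is at most $Cr^{-n}$ times the integral of $w$ over the part of $\Sigma$ in the ball of radius $r\le1$ about $\psi(P)$ [11].
- A sequence with locally bounded volume and $H\to0$ uniformly subconverges to a stationary integral varifold. This is Allard's compactness theorem [16, §42].

**Lemma 4.2.** *Given $A,\sigma,\ell>0$, there is $\delta>0$ with the following property. Let $\Sigma$, possibly disconnected, be properly immersed in $B_2\times\mathbb R$, with $\operatorname{vol}\Sigma\le A$, $|H|\le\delta$ and $\int|T|^2d\Sigma\le\delta$. Then:*

*(a) $\int\chi(x)\,d\Sigma$ is within $1/4$ of an integer;*

*(b) if $x(P)=0$, the set $\{|x|<1/2,\ |y-y(P)|<\sigma,\ |T|\le\ell/2\}$ has volume at least $|B_{1/2}|/2$.*

*Proof.* Consider a sequence with $\delta\to0$. By the lower volume bound, the heights attained over $B_{3/2}$ lie in boundedly many unit intervals. Along a subsequence, these form clusters of bounded diameter whose mutual distances diverge.

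After a vertical translation, each cluster converges in $B_{3/2}\times\mathbb R$ to a stationary integral varifold with horizontal tangent planes. Testing with horizontal fields shows that its weight is invariant under horizontal translations. It is thus a finite sum of horizontal discs with integer multiplicities, which gives (a).

The lower volume bound places the limit of $P$ on one of these discs. Since $\operatorname{vol}\{|T|>\ell/2\}\to0$, (b) follows. □

### 4.2. Limits of thin solitons

Let $n\ge3$ and assume (2.1). Let $\Sigma_k$ be properly immersed solitons with $\theta(\Sigma_k)\le\Lambda$, $y\ge0$ and $0<b_k=\sup y\to0$. We omit the index $k$ where possible, and constants may depend on $\Lambda$ and $f$.

Dilate $\mathbb R^{n+1}$ by the factor $(ab_k^{p-1})^{1/2}$. The new maximal height $\varepsilon=\varepsilon_k$ tends to zero. With $w=y/\varepsilon\in[0,1]$, the dilated hypersurface solves (2.3) with
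$$F=\varepsilon w^p(1+o(1)),\qquad G=\varepsilon^2\frac{w^{p+1}}{p+1}(1+o(1)).$$
In particular $|H|\le2\varepsilon$. Translate horizontally so that $w\ge1/2$ at some point over the origin. Lemma 4.1 gives
$$\operatorname{vol}\Sigma(z,r)\le Cr^n,\qquad\int_{\Sigma(z,r)}|T|^2d\Sigma\le C\varepsilon^2r^{n-2}\qquad(r\ge\varepsilon). \tag{4.2}$$

Define
$$\vartheta(z,r)=r^{-n}\int\chi\Big(\frac{x-z}r\Big)d\Sigma,\qquad E(z,r)=r^{-n}\int_{\Sigma(z,2r)}|T|^2d\Sigma.$$
By Lemma 4.2 and continuity, $\vartheta(z,1)$ is within $1/4$ of an integer $m$ that does not depend on $z$. Passing to a subsequence, $m$ does not depend on $k$ either. With $x_*$ denoting push-forward to $\mathbb R^n$, put
$$\mathcal A_k=\frac{x_*(d\Sigma)-m\,dx}{\varepsilon^2},\qquad \mathcal G_k=\frac{x_*(d\Sigma-d\mu)}{\varepsilon^2},\qquad \mathcal M_k=\frac{x_*(N_0\otimes N_0\,d\mu)}{\varepsilon^2},\qquad\mathcal E_k=\operatorname{tr}\mathcal M_k .$$
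The measures $\mathcal A_k$ and $\mathcal E_k$ are the *area excess* and the *tilt excess*. By (2.5),
$$\int\operatorname{div}X\,d(\mathcal A_k-\mathcal G_k)=\int\langle DX,d\mathcal M_k\rangle. \tag{4.3}$$
By (4.2), we may assume that $\mathcal M_k\to\mathcal M$ and $\mathcal E_k\to\mathcal E$ as Radon measures.

**Proposition 4.1.** *Along a subsequence, $\mathcal A_k$ converges to a signed Radon measure $\mathcal A$, and*
$$-C\mathcal E\le\mathcal A\le\tfrac12\mathcal E .$$

*Proof.* Fix $\kappa\in(1/2,1)$. It suffices to prove the upper bound with $\kappa$ in place of $1/2$.

*Step 1: the graphical set.* This step is a form of the classical multiple-valued approximation; compare [4, Chapter 5].

By (4.2), there is $C_0$ with $\vartheta(z,r)\le C_0$ and $\operatorname{vol}\Sigma(z,2r)\le C_0r^n$ for $r\ge\varepsilon$. Choose $A\ge C_0$ so that $\vartheta(z,4r)\le C_0+1$ implies $\operatorname{vol}\Sigma(z,2r)\le Ar^n$. Let $\delta_0$ be small in terms of $n$ and $\kappa$, and admissible in Lemma 4.2(a) for this $A$. Define
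$$r_z=\sup\{r\le1:E(z,r)\ge\delta_0\},\qquad\mathcal B=\{z:r_z>0\},$$
where $\sup\emptyset=0$. By (4.2), $r_z\le C_1\varepsilon$.

For positive $r\in[r_z,1]$ we have $E(z,r)\le\delta_0$, and we claim that
$$|\vartheta(z,r)-m|\le\tfrac14,\qquad\operatorname{vol}\Sigma(z,2r)\le Ar^n. \tag{4.4}$$
The volume bound holds for $r\ge1/4$. On any interval of radii ending at $1$ where it holds, Lemma 4.2(a) and continuity give the bound on $\vartheta$. That bound in turn gives the volume bound for radii four times smaller. The claim follows by induction.

Suppose that $z\notin\mathcal B$. Letting $r\to0$ shows that $|T|^2\le C(n)\delta_0$ at every point over $z$. So $z$ is a regular value of $x$, and the sums over its preimages satisfy
$$\Big|\sum|\Theta|^{-1}-m\Big|\le\tfrac14,\qquad\sum|T|^2|\Theta|^{-1}\le C(n)\delta_0.$$
Since $1-|\Theta|\le|T|^2$, there are exactly $m$ preimages. Consequently, outside $\mathcal B$,
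$$\varepsilon^2\mathcal A_k=x_*\big((1-|\Theta|)\,d\Sigma\big),\qquad 0\le1-|\Theta|=\frac{|T|^2}{1+|\Theta|}\le\kappa|T|^2. \tag{4.5}$$

Let $\ell^2=\delta_0/(2A)$. If $z\in\mathcal B$, then $E(z,r_z)\ge\delta_0$. By (4.4), the set $\{|T|>\ell\}$ contributes at least $\delta_0/2$ to this quantity. For a bounded Borel set $Y$, let $Y^+$ be its $2C_1\varepsilon$-neighborhood. Applying Vitali's lemma to the balls $B(z,2r_z)$ and using (4.4) at radius $5r_z$, we get
$$\varepsilon^2|\mathcal A_k|(\mathcal B\cap Y)\le C\int_{\{x\in Y^+,\ |T|>\ell\}}|T|^2d\Sigma. \tag{4.6}$$
By (4.5) and (4.6), a subsequence of $\mathcal A_k$ converges and $|\mathcal A|\le C\mathcal E$.

*Step 2: necks much smaller than the slab carry little energy.* Fix a ball $B$ and $\sigma\in(0,1)$. Constants denoted by $C$ will not depend on $\sigma$. Let $\delta=\delta(A,\sigma,\ell)$ be given by Lemma 4.2, and put
$$Z=\{z\in B:E(z,\varepsilon)\ge\delta\}.$$
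We claim that, for large $k$,
$$\int_{\{x\in B\setminus Z,\ |T|>\ell\}}|T|^2d\Sigma\le C\sigma\varepsilon^2. \tag{4.7}$$

Take a nonnegative $\eta\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $\overline B$. Take a smooth, odd, nondecreasing function $\Xi$ with $\Xi'=1$ on $[-\sigma\varepsilon,\sigma\varepsilon]$ and $|\Xi|\le2\sigma\varepsilon$. We integrate over pairs $(P,\tilde P)\in\Sigma\times\Sigma$, marking quantities at $\tilde P$ with a tilde. Let
$$\Gamma=\varepsilon^{-n}\chi\Big(\frac{x-\tilde x}\varepsilon\Big)\eta(x)\eta(\tilde x),\qquad\Psi=\Xi(y-\tilde y)\,\Gamma .$$
Write $D\Psi$ and $\tilde D\Psi$ for the two gradients in $\mathbb R^{n+1}$, and $\tilde\Pi$ for the tangential projection at $\tilde P$. The divergence theorem in each variable gives
$$\iint\langle T,D\Psi\rangle=-\iint\Psi H\Theta,\qquad\iint\langle\tilde\Pi T,\tilde D\Psi\rangle=-\iint\Psi\tilde H\langle\tilde N,T\rangle .$$
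By (4.2), both right-hand sides are $O(\sigma\varepsilon^2)$.

In the sum $D\Psi+\tilde D\Psi$, only the derivatives of $\eta$ survive. The integral of $|T|$ over any fixed bounded region is $O(\varepsilon)$. So replacing $\tilde D\Psi$ by $-D\Psi$ costs $O(\sigma\varepsilon^2)$. Adding the two identities, we obtain
$$\iint\langle T,\tilde N\rangle\langle\tilde N,D\Psi\rangle=O(\sigma\varepsilon^2).$$
The horizontal part of $D\Psi$ contributes at most
$$C\sigma\varepsilon^{-n}\iint_{\{|x-\tilde x|<\varepsilon,\ x\in\operatorname{supp}\eta\}}|T||\tilde T|\le C\sigma\varepsilon^2 .$$
For the vertical part, note that
$$\langle T,\tilde N\rangle\tilde\Theta=\langle T,\partial_y-\tilde T\rangle=\langle T,T-\tilde T\rangle.$$
Symmetrizing in $P$ and $\tilde P$ gives
$$\iint|T-\tilde T|^2\,\Xi'(y-\tilde y)\,\Gamma\le C\sigma\varepsilon^2 .$$
If $x(P)\in B\setminus Z$ and $|T(P)|>\ell$, apply Lemma 4.2(b) at scale $\varepsilon$. It shows that the integral in $\tilde P$ is at least $C^{-1}|T(P)|^2$. This proves (4.7).

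*Step 3: the remaining necks.* By (4.2), $Z$ is covered by $C_\sigma\varepsilon^{2-n}$ balls of radius $4\varepsilon$. Put $s=n-1/\kappa\in(n-2,n-1)$.

We use the following facts about the Riesz kernel $|x|^{-s}$ with $n-2\le s<n$ [9, Chapters I and II]. Every compact set carries a positive equilibrium measure whose mass is its capacity. The potential of this measure is at most $1$ everywhere and equals $1$ almost everywhere on the set. Capacity is subadditive, and a ball of radius $r$ has capacity $Cr^s$.

Enlarge the balls covering $Z$ by a fixed factor, and mollify the equilibrium measure of their closed union at scale $\varepsilon$. This gives a smooth positive measure $\nu_k$ of mass at most $C_\sigma\varepsilon^{2-n+s}\to0$. Its potential $u_k=|x|^{-s}*\nu_k$ satisfies
$$0\le u_k\le1,\qquad u_k=1\text{ on }Z^+,\qquad u_k\to0\text{ in }L^1_{\rm loc}.$$

Let $X_k=\kappa\,(x|x|^{-s})*\nu_k$. The derivative of $x|x|^{-s}$ is $|x|^{-s}(\mathrm{Id}-s\,x\otimes x/|x|^2)$. Hence
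$$\operatorname{div}X_k=u_k,\qquad DX_k\le\kappa u_k\,\mathrm{Id}.$$
Hölder's inequality gives $|X_k|\le u_k^{1-1/s}\nu_k(\mathbb R^n)^{1/s}$, so $X_k\to0$ uniformly.

Let $0\le\phi\in C_c^\infty(B)$. We have $\mathcal G_k\le C(m\,dx+\varepsilon^2|\mathcal A_k|)$, so $\int\phi u_k\,d\mathcal G_k\to0$. Testing (4.3) with $\phi X_k$ therefore yields
$$\int\phi u_k\,d\mathcal A_k\le\kappa\int\phi u_k\,d\mathcal E_k+o(1).$$
On the other hand, (4.5), (4.7) and (4.6) with $Y=\operatorname{supp}\phi\setminus Z^+$ give
$$\int\phi(1-u_k)\,d\mathcal A_k\le\kappa\int\phi(1-u_k)\,d\mathcal E_k+C\sigma+o(1).$$
Add these inequalities, let $k\to\infty$, and then let $\sigma\to0$. □

In particular $x_*(d\Sigma)\to m\,dx$. Along a further subsequence, $x_*(w^jd\Sigma)\to U_j\,dx$ for $j=1,\dots,p+1$, with $0\le U_j\le m$. Write $U=U_1$.

**Lemma 4.3.** *The function $U$ is positive and of class $C^1$, and*
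$$-\Delta U=U_p,\qquad C^{-1}U^j\le U_j\le CU^j. \tag{4.8}$$
*For every $R>0$ and every nonnegative $\eta\in C_c^1(B_{4R})$,*
$$\int\eta^2d\mathcal E\le C\int\big(\eta^2U^{p+1}+|D\eta|^2U^2\big)dx, \tag{4.9}$$
$$\Big(\frac n{p+1}-\frac{n-2}2\Big)\int\eta\,U_{p+1}\,dx\le CR\int|D\eta|\,d\mathcal C_R, \tag{4.10}$$
*where $\mathcal C_R=\mathcal E+(U^{p+1}+R^{-2}U^2)\,dx$.*

*Proof.* For smooth compactly supported $\phi(x)$ we have $\int wL\phi\,d\mu=-\varepsilon^{-1}\int F\phi\,d\mu$. By (2.4) and (4.2), the limit of this identity is $-\Delta U=U_p$. Thus $U\in C^1$.

Since $\Delta_\Sigma w\ge-2w$, the mean value inequality applies. Letting first $k\to\infty$ and then the radius tend to zero, we find $\limsup w(P_k)\le CU(z)$ whenever $x(P_k)\to z$. This gives $U_j\le CU^j$ and $U(0)>0$. As $U$ is superharmonic, it is positive. Hölder's inequality gives $U^j\le m^{j-1}U_j$, completing (4.8).

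Taking $\phi=\eta^2y$ in (2.5) and passing to the limit gives (4.9). Taking $\phi=\eta y$ gives
$$\int\eta\,d\mathcal E\le\int\eta\,U_{p+1}\,dx+CR\int|D\eta|\,d\mathcal C_R .$$
Finally, use $X=\eta x$ in the limit of (4.3). Since $|\mathcal A|\le C\mathcal E$,
$$\frac n{p+1}\int\eta\,U_{p+1}\,dx\le\int\eta\,d(n\mathcal A-\mathcal E)+CR\int|D\eta|\,d\mathcal C_R .$$
Proposition 4.1 gives $n\mathcal A-\mathcal E\le\frac{n-2}2\mathcal E$, and (4.10) follows. □

### 4.3. Rigidity via a Pohozaev identity

*Proof of Theorem 4.1.* The assertion for even $p$ follows from the first one and Lemma 3.2. By Theorem 3.1, we may assume that $n<(n-2)p<n+2$. This leaves
$$(n,p)=(3,4)\quad\text{or}\quad(5,2).$$
If the theorem fails, Section 4.2 provides $U$ and $\mathcal E$ as in Lemma 4.3, and the coefficient on the left of (4.10) is positive.

Put $\alpha=2/(p-1)$ and $d=n-2-\alpha$. Then $d=1/3$ in the first case and $d=1$ in the second. In both cases
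$$\alpha=2d,\qquad n/\alpha=p+\tfrac12 .$$
We will contradict (4.10) with a cutoff whose gradient vanishes wherever $U$ is large.

*Step 1: the energy of sublevel sets.* Test (4.8) with a large power of a standard cutoff and apply Hölder's inequality. This gives
$$\int_{B_R}U^p\le CR^d,\qquad\int_{B_R}U\le CR^{d+2}. \tag{4.11}$$
For $\tau>0$, let $j(0)=0$ and $j'(s)=\min(s,2\tau)$. Then $0\le j(U)\le2\tau U$ and
$$\Delta j(U)=\mathbf 1_{\{U<2\tau\}}|DU|^2-j'(U)U_p .$$
Hence (4.11) yields $\int_{B_{5R}\cap\{U<2\tau\}}|DU|^2\le C\tau R^d$.

Now use (4.9) with the product of two cutoffs. The first equals $1$ on $B_{4R}$ and is supported in $B_{5R}$. The second is a function of $U/\tau$ that equals $1$ for $U\le\tau$ and vanishes for $U\ge2\tau$. We obtain
$$\mathcal C_R\big(B_{4R}\cap\{U\le\tau\}\big)\le C\tau R^d. \tag{4.12}$$

*Step 2: concentration.* We claim that
$$U(x)\ge\lambda^{-\alpha}\quad\Longrightarrow\quad\int_{B(x,\lambda)}U^{p+1/2}\ge C^{-1}. \tag{4.13}$$
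Let $z$ maximize $(\lambda-|z-x|)^\alpha U(z)$ on $\overline B(x,\lambda)$, and put $\rho=U(z)^{-1/\alpha}$. Then $\rho\le\lambda-|z-x|$. On $B(z,\rho/2)$ we have $U\le2^\alpha U(z)$, and therefore $\Delta U\ge-C\rho^{-2}U(z)$. So the mean of $U$ over $B(z,\rho/C')$ is at least $U(z)/2$, for a suitable constant $C'$. Since $p+\frac12=n/\alpha$, Jensen's inequality proves (4.13).

*Step 3: a good shell.* Let $Y(R)=\int_{B_R}U^{p+1}$. Since $U$ is bounded, (4.11) gives $0<Y(R)\le CR^d$. Thus $Y(4R)\le5Y(R)$ along a sequence $R\to\infty$, to which we restrict from now on.

Fix a small $\sigma>0$. Constants $C$ will not depend on $\sigma$ or $R$. Define $\tau$ and $\lambda$ by
$$\tau=\lambda^{-\alpha}=\sigma Y(R)R^{-d}.$$
Then
$$(R/\lambda)^{2d}=\sigma Y(R)R^d\to\infty. \tag{4.14}$$
Write $\nu=U^pdx$. We choose a scale $r\in[\sqrt{\lambda R},R/100]$ as follows. If $n=3$, any such $r$ will do. If $n=5$, the positive superharmonic function $U$ dominates the Newtonian potential of $-\Delta U$, so
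$$U(x)\ge C^{-1}\sum_{r\in2^{\mathbb Z}}r^{-3}\nu(B(x,6r)).$$
Squaring, discarding the cross terms and using (4.11), we get
$$\sum_{r\in2^{\mathbb Z}}r^{-6}\int_{B_{4R}}\nu(B(x,6r))^2dx\le CR .$$
We choose $r$ in the stated range for which the corresponding term is at most $CR/\log(R/\lambda)$.

The annulus $B_{3R}\setminus B_R$ contains at least $R/(20r)$ disjoint shells of the form $S=\{\,\big||x|-R'\big|<10r\}$. By averaging and (4.12), one of them satisfies
$$\mathcal C_R(S\cap\{U\le\tau\})\le C\sigma\frac rRY(R),\qquad\int_SU^{p+1}\le C\frac rRY(R), \tag{4.15}$$
and also, if $n=5$,
$$\int_S\nu(B(x,6r))^2dx\le\frac{Cr^7}{\log(R/\lambda)}. \tag{4.16}$$

Fix $z$ with $|z|=R'$. Take a maximal family of disjoint balls of radius $\lambda$ centered in $\{U\ge\tau\}\cap\overline B(z,4r)$, and let $N_z$ be their number. By (4.13) and the Cauchy–Schwarz inequality,
$$N_z^2\le C\,\nu(B(z,5r))\int_{B(z,5r)}U^{p+1}.$$
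If $n=3$, then (4.11) and (4.14) give $N_z^2\le C\sigma^{-1}(R/\lambda)^{2/3}$, whereas $(r/\lambda)^2\ge R/\lambda$.

If $n=5$, restrict the integral in (4.16) to $B(z,r)$. This gives $\nu(B(z,5r))\le Cr(\log(R/\lambda))^{-1/2}$. By (4.14) and (4.15),
$$N_z^2\le C\sigma^{-1}(r/\lambda)^2(\log(R/\lambda))^{-1/2}.$$
In both cases $\lambda N_z=o(r)$ as $R\to\infty$, uniformly in $z$.

*Step 4: the cutoff.* The doubled balls cover $\{U\ge\tau\}\cap\overline B(z,4r)$. So the radii in $[2r,4r]$ for which the sphere about $z$ meets $\{U\ge\tau\}$ form a compact set of measure $o(r)$.

For large $R$ there is therefore a smooth function $\eta_z$, radial about $z$ and with values in $[0,1]$, with the following properties. It equals $1$ on $B(z,2r)$ and vanishes outside $B(z,4r)$. It satisfies $|D\eta_z|\le C/r$, and $D\eta_z=0$ on $\{U\ge\tau\}$.

Let $z$ run over a maximal $r$-separated subset of $\partial B_{R'}$, and define
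$$\eta=1\ \text{ in }B_{R'},\qquad\eta=1-\prod_z(1-\eta_z)\ \text{ outside }B_{R'}.$$
The two formulas agree near $\partial B_{R'}$, so $\eta$ is smooth. By bounded overlap, $|D\eta|\le C/r$. Moreover, $D\eta$ vanishes outside $S\cap\{U<\tau\}$. Now (4.8), (4.10) and (4.15) give
$$Y(R)\le C\frac Rr\,\mathcal C_R(S\cap\{U\le\tau\})\le C\sigma Y(R).$$
This is impossible for small $\sigma$. □

## 5. Entire graphs

### 5.1. Nonconstant solutions

By (2.3), a radial graph $y=v(|x|)$ is a soliton exactly when
$$\mathcal Qv=-F(v). \tag{5.1}$$
We first show that the range of exponents in Theorem 3.1 is optimal, and that the slab in Theorem 4.1 must be thin.

**Theorem 5.1.** *Let $(n-2)p>n$ and $c\in\mathbb R$. There is a warped product $I\times_f\mathbb R^n$ that satisfies (2.1), has $\zeta_c<0$ above $t_*$, and contains a nonconstant entire soliton graph in a slab above $t_*$.*

*Proof.* Put $\alpha=2/(p-1)$, so that $\alpha<n-2$, and let $v=(1+r^2)^{-\alpha/2}$. With $z=v^{p-1}=(1+r^2)^{-1}$ we have
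$$v'=-\alpha rv^p,\qquad v''=\alpha v^p\big(\alpha+1-(\alpha+2)z\big),\qquad v'^2=\alpha^2v^2z(1-z).$$
Thus $v$ solves (5.1) for
$$F(y)=\alpha y^p\left(n-1-\frac{\alpha+1-(\alpha+2)y^{p-1}}{1+\alpha^2y^{p+1}(1-y^{p-1})}\right).$$
The expression in parentheses is at least $n-2-\alpha>0$ on $[0,1]$. It is therefore smooth and positive on a slightly larger open interval.

It remains to find $f$. Since $df/dt=d(\log f)/dy$, the identity $\zeta_c=-F$ is equivalent to the linear equation
$$n\frac{d}{dy}(f^{-2})=2c+2Ff^{-2}.$$
A sufficiently large initial value at $y=0$ gives a positive solution on a neighborhood of $[0,1]$. We then set $t=t_*+\int_0^yf$. □

For $p=2$ and $n\ge5$, this soliton is the graph $y=1/(1+|x|^2)$. The next result shows that the range of exponents in Theorem 4.1 is optimal as well.

**Theorem 5.2.** *Assume (2.1). Suppose that $(n-2)p>n+2$, or that $(n-2)p=n+2$ and $\beta>0$ in (2.2). Then every slab $[t_*,t_*+\delta]\times\mathbb R^n$ contains a nonconstant entire radial soliton graph of finite $C^2$ norm.*

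*Proof.* By (2.2),
$$\frac{yF(y)}{e^{G(y)}-1}=(p+1)\Big(1+\frac{\beta y}{p+2}+O(y^2)\Big).$$
Under either hypothesis, for all small $b>0$,
$$n(e^{G(y)}-1)<\frac{n-2}2\,yF(y)\qquad(0<y\le b). \tag{5.2}$$

Let $v$ be the regular solution of (5.1) with $v(0)=b$ and $v'(0)=0$, on the maximal interval where it is positive. Put $W=\sqrt{1+v'^2}$ and $\omega=e^{-G(v)}$. Equation (5.1) gives
$$\Big(r^{n-1}\frac{\omega v'}W\Big)'=-r^{n-1}\omega WF(v),\qquad\Big(\frac\omega W\Big)'=\frac{n-1}r\,\frac{\omega v'^2}W .$$
Hence $v$ decreases and $W\le e^{G(b)}$. So the solution continues as long as it stays positive.

Consider
$$\mathcal P(r)=r^n\Big(1-\frac\omega W\Big)+\frac{n-2}2\,r^{n-1}\frac{\omega vv'}W .$$
Using $1-1/W\le v'^2/(2W)$, $W\ge1$ and (5.2), we find
$$r^{1-n}\mathcal P'=n\Big(1-\frac\omega W\Big)-\frac n2\frac{\omega v'^2}W-\frac{n-2}2\,\omega WvF\le\omega\Big(n(e^G-1)-\frac{n-2}2vF\Big)<0 .$$
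Since $\mathcal P(0)=0$, the function $\mathcal P$ is negative and decreasing. At a first zero of $v$ we would have $\mathcal P=r^n(1-1/W)\ge0$. Therefore $v$ is entire and $0<v\le b$. The bound on $W$ and equation (5.1) control its first and second derivatives. □

### 5.2. Moser–Bernstein theorems

An entire graph is properly immersed. Suppose that it lies in a slab as in Lemma 4.1. Since $1-|\Theta|\le|T|^2$, its Euclidean volume over $B_R$ is $|B_R|+O(R^{n-2})$. Hence $\theta(\Sigma)\le|B_1|\max f^n$, with the maximum taken over the slab. For graphs, then, Theorem 4.1 needs no density assumption. Combining our results with Example 2.2 gives the following.

**Corollary 5.1.** *Consider the space and the soliton constant of Example 2.2, and write $r$ for its radial coordinate.*

*(i) If $n\le4$, the slice $\{r=1\}$ is the only properly immersed soliton that stays at positive distance from the horizon $\{V=0\}$.*

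*(ii) The slice is the only entire soliton graph in some slab $\{|r-1|\le\delta\}$, $\delta>0$, if and only if $n\le5$.*

After reversing $t$, the graphs obtained for $n\ge6$ satisfy every hypothesis of [3, Theorems 5.4 and 5.5] except the conditions on $|Du|$. Those conditions therefore cannot be deleted.

**Remark 5.1.** Two questions are not settled here. The first is whether the width $\delta$ in Theorem 4.1 can be chosen independently of $\Lambda$ when $(n,p)$ is $(3,4)$ or $(5,2)$. The second is whether thin slabs are rigid in the borderline case $(n-2)p=n+2$ when $\beta\le0$.
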